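\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{float}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pb}{\mathbb{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Theft-Proof Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In learner-private convex optimization, a learner minimizes a convex function through gradient queries while an eavesdropper sees the query points but not the responses. The existing theory treats the eavesdropper as passive, and finds that a moderate number of decoy queries is enough to defeat him. In the applications that motivate the theory, however, he holds data of his own and can test the decoys. We determine the cost of privacy against an eavesdropper who may make $k$ queries himself, for general non-separable functions in high dimension.

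The cost is exponential. Suppose that the eavesdropper's optimization error must stay above $\delta$, a large enough constant multiple of the learner's or more. Up to constant factors and the cost of learning itself, the logarithm of the optimal query complexity is $\delta^2k^2$ for Lipschitz functions and $\delta k^3$ for smooth functions. The lower bounds come from one attack, which succeeds against every accurate learner, on every function and in every dimension. After seeing $n$ queries, it converges to a constant multiple of the learner's accuracy at the rates $\sqrt{\log n}/k$ and $(\log n)/k^3$, in place of the classical $1/\sqrt k$ and $1/k^2$. Both rates are optimal. For strongly convex functions with condition number $\kappa$, theft takes $\kappa^{1/3}\log n$ queries up to powers of $\log\kappa$, however high the accuracy. The sharp rates rest on a cutting-plane method whose potential is the Wills functional of convex geometry.
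\end{abstract}

\section{Introduction}

A learner who optimizes a function by querying it reveals her query points to whoever takes part in the computation. In Federated Learning~\cite{mcmahan} the queries are the models broadcast to the data providers, and any provider may want the trained model without paying for the training. Xu, Xu and Yang~\cite{XXY} formalized this threat as Learner-Private Convex Optimization, building on the Private Sequential Learning model~\cite{TXX,Xu,XXY19}. They showed that in one dimension the learner can hold the adversary's success probability to $1/L$ with an overhead that is linear in $L$. Her method is to plant $L$ candidates for the minimizer that look alike to an observer.

The stated aim of~\cite{XXY} is a theft-proof way to train models. Two things separate the known results from this aim. The first is dimension: beyond the real line,~\cite{XXY} treats only separable functions. The second is the power of the adversary. He is assumed to be unable to evaluate the objective even once, yet a data provider can compute gradients, and a competing firm can run a market experiment. What protects the learner from such an adversary is that a full optimization is expensive. The relevant question is therefore how much of that expense he saves by eavesdropping, and what it costs the learner to deny him the saving.

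This paper answers the question for the three standard classes of convex functions. The table gives the order of the number of queries that the adversary needs to reach error $\delta$ in high dimension, against the best learner who has accuracy $\epsilon\le\delta/C$ and submits $n$ queries.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
Function class & Without eavesdropping & With eavesdropping\\
\hline
Lipschitz & $\delta^{-2}$ & $\delta^{-1}(\log n)^{1/2}$\\
Smooth & $\delta^{-1/2}$ & $\delta^{-1/3}(\log n)^{1/3}$\\
Smooth and strongly convex & $\kappa^{1/2}\log(1/\delta)$ & $\kappa^{1/3}\log n$\\
\hline
\end{tabular}
\end{center}
The first two entries of the last column are sharp up to constants, from $n$ polynomial in $1/\epsilon$ up to the point where the columns meet. The third is sharp up to powers of $\log\kappa$ when $\delta$ is small. Thus every training run with polynomially many queries can be reproduced at a polynomially smaller worst-case cost, whatever obfuscation it uses. To make eavesdropping useless, the learner needs exponentially many queries.

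The proofs have three ingredients. We show that an accurate learner must, on every function, query a nearly optimal point. We then show how to compete with the best point of a list without searching through the list. Finally, we construct smooth functions on which no randomized algorithm can do this faster.

\subsection{Related Work}

\emph{Private sequential learning.} The works~\cite{TXX,Xu,XXY19} study binary search,~\cite{XXY} studies exact gradients, and~\cite{THL} studies stochastic gradients. In all of them the adversary is passive, which is the case $k=0$ of our model. Our learner strategies use the device of \emph{guesses} from~\cite{TXX,XXY}. Our Lemma~\ref{lem:local} is a multidimensional counterpart of the observation in~\cite{XXY} that the minimizer must lie between two close queries. Altering a function near its minimizer by taking a maximum is a standard idea, used in this context in~\cite{THL}.

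\emph{Optimization over sets of small width.} The closest work on the algorithmic side concerns optimization over an $\ell_1$ ball under Euclidean regularity. Bullins, Guzm\'an, Mart\'inez-Rubio and Molina~\cite{BGMM} proved the rate $1/k$ up to logarithms for Lipschitz functions. Mart\'inez-Rubio and Guzm\'an~\cite{MG} obtained it efficiently, from the bound of~\cite{BKLLS} on the movement of the Steiner point in terms of the width of the domain. The smooth case is treated by Loginov et al.~\cite{LGD} and in a companion work announced in~\cite{MG}. Applied to the convex hull of a list, these methods give the exponents in our Proposition~\ref{prop:list}(a), with extra logarithmic factors. We do not claim those exponents as new. The logarithms cannot be removed from the movement bound, and~\cite{LGD} asks whether they are needed in the oracle complexity. Our method does not bound movement, and it removes the logarithm of the horizon (Corollary~\ref{cor:width}). Our lower bound shows that for lists the remaining logarithm is necessary. The strongly convex result uses the finiteness of the list and has no analogue for its convex hull.

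\emph{Cutting planes and warm starts.} A convex function can be minimized over $n$ points of $\R^d$ with $O(d\log n)$ queries at centerpoints; see~\cite{BO}. Our bounds do not depend on $d$. Lists of warm starts are studied in~\cite{SB}, where the overhead is polynomial in the length of the list. Intrinsic volumes and volumes of parallel bodies serve as potentials in contextual search~\cite{LS,LLS}, and our potential is a Gaussian version of these. The alternation of descent steps and deep cuts comes from level methods~\cite{LNN,Lan}. Our hard functions are smoothed maxima, in the tradition of~\cite{NY,GN}.

\section{The Model: An Eavesdropper Who Can Query}
\label{sec:model}

Let $B(x,r)$ be the closed Euclidean ball in $\R^d$ with center $x$ and radius $r$, and let $B=B(0,1)$. A function is $H$-smooth if its gradient is $H$-Lipschitz. We write $\log$ for the logarithm to base $2$.

\paragraph{Function classes} All objectives are convex on $\R^d$ and attain their global minimum at a point $X^*\in B$. The truth $f$ belongs to a class $\calF$, and the learner must be correct on a class $\calF^+$ whose constants are relaxed by a factor of two:
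\begin{itemize}
\item \emph{Lipschitz} ($\nu=0$): $\calF$ consists of the $1$-Lipschitz functions and $\calF^+$ of the $2$-Lipschitz ones.
\item \emph{Smooth} ($\nu=1$): $\calF$ consists of the $1$-smooth functions and $\calF^+$ of the $2$-smooth ones.
\item \emph{Strongly convex}: as in the smooth case, and in addition the functions are $1/\kappa$-strongly convex in $\calF$ and $1/(2\kappa)$-strongly convex in $\calF^+$.
\end{itemize}
The relaxation says that the learner does not know the constants exactly; Section~\ref{sec:discussion} explains its role. Put $\err(x)=f(x)-\min f$. In the first two classes the \emph{error} of a point $x$ is $\err(x)$. In the third it is $\|x-X^*\|$, as in~\cite{XXY}.

\paragraph{Learner} The learner adaptively submits $n\ge1$ queries $q_1,\dots,q_n\in B$, using a private random seed. The oracle returns the value of $f$ and a subgradient. The choice of subgradients is arbitrary, and we regard it as part of $f$. She then outputs $\widehat X\in B$. Her strategy is \emph{$\epsilon$-accurate} if, for every $f\in\calF^+$, the error of $\widehat X$ is at most $\epsilon$ with probability one. Let $N_0(\epsilon)$ be the least $n$ for which such a strategy exists. Classical gradient methods give $N_0(\epsilon)=O(\epsilon^{-2})$, $O(\epsilon^{-1/2})$ and $O(\sqrt\kappa\log(1/\epsilon))$ for the three classes~\cite{NY,Nes}.

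\paragraph{Adversary} The adversary sees $q_1,\dots,q_n$, but not the responses. He then makes at most $k$ adaptive queries of his own in $B$, and outputs $\widetilde X\in B$. He may randomize. Let $L\ge2$. In the \emph{minimax} formulation, a learner strategy is \emph{$(\delta,L,k)$-private} if
\[
\sup_{\text{adversary}}\ \inf_{f\in\calF}\ \pb_f\{\widetilde X\text{ has error at most }\delta\}\le 1/L .
\]
In the \emph{Bayesian} formulation, the infimum is replaced by the average under a prior on $\calF$. Bayesian privacy under any one prior implies minimax privacy.

\paragraph{Private query complexity} We denote by $N(\epsilon,\delta,L,k)$ the least $n$ for which there is an $\epsilon$-accurate strategy that is $(\delta,L,k)$-private in the minimax formulation.

\section{Main Results}

\subsection{Lipschitz and smooth functions}

An adversary with a large multiple of $\delta^{-2/(1+3\nu)}$ queries reaches error $\delta$ without eavesdropping, so privacy is then impossible. Our first theorem covers all budgets that are smaller than this by a constant factor.

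\begin{theorem}[Private Query Complexity]\label{thm:main}
Let $\Lambda=\delta^2k^2$ in the Lipschitz case and $\Lambda=\delta k^3$ in the smooth case. There are constants $c,C>0$, depending only on $L$, such that if $C\epsilon\le\delta$, $\,1\le k\le c\,\delta^{-2/(1+3\nu)}$ and $d\ge Ck$, then
\[
\max\{N_0(\epsilon),\,2^{c\Lambda}\}\ \le\ N(\epsilon,\delta,L,k)\ \le\ N_0(\epsilon)+Ck\,2^{C\Lambda}.
\]
In particular, $\log N(\epsilon,\delta,L,k)=\Theta(\log N_0(\epsilon)+\Lambda)$. In the Bayesian formulation, the lower bound holds under every prior and the upper bound holds under an explicit prior.
\end{theorem}

Call a strategy theft-proof if it forces the adversary to pay a constant fraction of the cost of optimizing from scratch. By Theorem~\ref{thm:main}, for $\epsilon$ of order $\delta$ this takes $2^{\Theta(1/\delta^2)}$ queries in the Lipschitz case and $2^{\Theta(1/\sqrt\delta)}$ queries in the smooth case.

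The lower bound follows from a statement about individual functions. It also allows the adversary's data to differ from the learner's. Say that his oracle is \emph{$\xi$-inexact} if it returns only a vector within distance $\xi$ of a subgradient.

\begin{theorem}[Universal Attack]\label{thm:attack}
There is an absolute constant $C$ with the following property. For all $\nu\in\{0,1\}$, $d,n,k\ge1$ and $\xi\ge0$, there is a deterministic adversary, making at most $k$ queries to a $\xi$-inexact oracle, such that for every $\epsilon$-accurate strategy with $n$ queries and every $f\in\calF$,
\[
f(\widetilde X)-\min f\ \le\ C\left(\epsilon+\xi+\frac{(\log 2n)^{(1+\nu)/2}}{k^{1+2\nu}}\right)
\quad\text{with probability one.}
\]
\end{theorem}

This adversary uses only the unordered set of queries. He knows neither the learner's strategy nor $\epsilon$.

\subsection{Strongly convex functions}

Under strong convexity, the cost of theft depends on the accuracy only through $\log n$.

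\begin{theorem}[Strongly Convex Query Complexity]\label{thm:sc}
There is an absolute constant $C$ such that the following hold for all $\kappa\ge C$.
\begin{enumerate}[(a)]
\item In every dimension there is a deterministic adversary, making at most $C\kappa^{1/3}(\log\kappa)^2\log 2n$ queries, such that $\|\widetilde X-X^*\|\le C\epsilon$ with probability one, for every $\epsilon$-accurate strategy with $n$ queries and every $f\in\calF$. Hence, if $\delta\ge C\epsilon$,
\[
\log\big(2N(\epsilon,\delta,L,k)\big)\ \ge\ \frac{k}{C\kappa^{1/3}(\log\kappa)^2}.
\]
\item Let $J=\lceil C(k\kappa^{-1/3}+\log L)\rceil$. If $d\ge\kappa^{1/3}$ and $\delta\le\kappa^{-J}$, then
$N(\epsilon,\delta,L,k)\le N_0(\epsilon)+\kappa^{J}$.
\end{enumerate}
\end{theorem}

For example, suppose that the learner's budget is any polynomial in $\kappa$ and $\log(1/\epsilon)$. Then the adversary pays $\kappa^{1/3}\log\log(1/\epsilon)$, up to powers of $\log\kappa$.

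\begin{remark}[Oracles and failure probability]\label{rem:oracle}
Our attacks and our learner strategies use gradients only, and they work against opponents who also see function values. The theorems therefore hold for the gradient oracle of~\cite{XXY} as well. If the learner may fail with probability $\beta$ on each function, the attacks succeed with probability at least $1-2\beta$.
\end{remark}

\section{Discussion}
\label{sec:discussion}

\paragraph{Comparison with a passive adversary.} In one dimension it is easy to see why decoys fail. The adversary sorts the learner's queries and bisects on them, which recovers her final interval in $\lceil\log(n+1)\rceil$ steps. In high dimension a gradient may rule out only one candidate, so one could hope that a polynomial number of well-placed decoys would make eavesdropping useless. Theorem~\ref{thm:attack} shows that no placement achieves this. The theorem also removes the difference between the two privacy criteria as far as lower bounds are concerned. Minimax privacy is a weak requirement~\cite{XXY}, since it suffices to protect a small family of functions. Below the threshold of Theorem~\ref{thm:main}, not a single function is protected.

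\paragraph{What the upper bounds mean.} Like the minimax strategy of~\cite{XXY}, our learner strategies protect one particular family of functions. They show that no universal attack can improve on ours. Under other priors, theft may be much cheaper.

\paragraph{The relaxed class.} The class $\calF^+$ plays the role of the richness assumption in~\cite{XXY}. The Lipschitz case does not use the relaxation, but our argument for the smooth case needs it. If $f(x)=\|x-z\|^2/2$ and the learner knows that the smoothness constant is exactly $1$, then the gradients at the vertices of a large simplex around $z$ determine $X^*$. She then never has to query near it.

\paragraph{Open questions} The two bounds in Theorem~\ref{thm:sc} differ by powers of $\log\kappa$ in the exponent. We have not optimized the constants or their dependence on $L$, and our lower bounds say nothing when $\delta/\epsilon$ is close to one. It would also be useful to know the sample complexity of theft when the adversary has stochastic gradients.

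\section{Proof of Main Results}

\subsection{Overview of Main Ideas}

\paragraph{Upper bounds} The learner queries a fixed list of guesses, and stops searching if one of them has zero gradient. We need a random function whose minimizer is on the list, but is hard to find for someone who knows the list. We use about $k/h$ groups of coordinates, each locked by $h$ secret signs. One group holds the minimizer, so the list has only about $(k/h)2^h$ points. To learn whether a group is the right one, the adversary must first find most of its signs. Smoothing could let one query reveal many signs at once. We prevent this with exponentially distributed offsets.

\paragraph{Lower bounds} The attack has three steps.
\begin{enumerate}[(a)]
\item Step 1: some query of the learner is nearly optimal. Otherwise we could move the minimizer without changing any response.
\item Step 2: a few deep cuts exhaust the list of queries. We blur its convex hull with a Gaussian profile at the scale $\gamma$ of the cuts. The logarithm of the blurred volume is $O(\sqrt{\log n}/\gamma)$ in every dimension, and each cut lowers it by a constant.
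\item Step 3: each gradient yields a descent step or a deep cut. The adversary queries only a fraction $\tau\approx1/k$ of the way from his current point to the center of the list. Cuts of depth $\gamma$ then give error $\tau^\nu\gamma^{1+\nu}$.
\end{enumerate}
For strongly convex functions, we nest the hard function inside itself for the upper bound. For the lower bound we run a binary search over the scales present in the list.

\paragraph{Standard facts} If $f\in\calF$ and $g\in\partial f(x)$, then
\begin{equation}\label{eq:descent}
f(y)\le f(x)+\ip{g}{y-x}+2\|y-x\|^{1+\nu}.
\end{equation}
In the smooth case $\|\nabla f(x)\|^2\le2\err(x)$ and $f(y)\le f(x)+\frac12\|\nabla f(x)\|^2+\|y-x\|^2$. So in both cases
\begin{equation}\label{eq:near}
\err(y)\le2\err(x)+\|y-x\|^{1+\nu}.
\end{equation}
The Moreau envelope of a convex function $\varphi$ with parameter $\rho$ is $v\mapsto\min_p\{\varphi(p)+\|p-v\|^2/(2\rho)\}$. It is convex and $1/\rho$-smooth, and has the same minimum and minimizers as $\varphi$. Its gradient is $(v-p)/\rho$ at the optimal $p$. If $\varphi$ is $H$-Lipschitz, then so is the envelope, $\|p-v\|\le H\rho$, and the envelope is at least $\varphi-H^2\rho/2$. If $\varphi$ is $\alpha$-strongly convex, the envelope is $(1/\alpha+\rho)^{-1}$-strongly convex.

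\subsection{Proof of the Upper Bound for Lipschitz and Smooth Functions}

The next lemma supplies the hard function. The parameter $a$ will be nonzero only in the strongly convex case.

\begin{lemma}\label{lem:hard}
Let $L\ge2$, let $1\le h\le k$ be integers, and let $d\ge34Lk$. Put
\[
G=\lceil16Lk/h\rceil,\qquad M=Gh,\qquad b=\frac{\sqrt h}{50M},\qquad \rho=\frac{b}{8M\ln(4L)},
\]
and let $a\in[0,b/3]$. There are a fixed set $\calS\subset B$ of $G2^h$ points, a random point $s\in\calS$, and a random convex, $\sqrt2$-Lipschitz, $1/\rho$-smooth function $\Phi$ such that:
\begin{enumerate}[(1)]
\item $\Phi(v)=b-a\ip{s}{v-s}-\rho a^2\|s\|^2/2$ on $B(s,b/4)$.
\item If a randomized algorithm chooses $v_1,\dots,v_{k+1}\in\R^d$ adaptively, seeing $\Phi$ and $\nabla\Phi$ at each, then with probability at least $1-1/L$ all these points satisfy $\Phi(v)>2b$ and $\|v-s\|>b/4$.
\end{enumerate}
\end{lemma}

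\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:hard} with $a=0$, and take as prior the law of $f=\rho^\nu\Phi/2$. By (1), $\nabla f(s)=0$ and $\min\Phi=b$, and so $f\in\calF$.

The learner queries the points of $\calS$ in a fixed order. If one of them returns the subgradient zero, she outputs it and submits $N_0(\epsilon)$ queries at the origin. Otherwise she runs an optimal non-private strategy. This is $\epsilon$-accurate on all of $\calF^+$. Since $G\le M\le17Lk$, it uses at most $N_0(\epsilon)+17Lk2^h$ queries.

Under the prior, her query sequence is constant. Apply (2) to the adversary's $k$ queries and his output. With probability at least $1-1/L$,
\[
\err(\widetilde X)>\rho^\nu b/2\ \ge\ c'\,h^{(1+\nu)/2}k^{-1-2\nu},
\]
where $c'>0$ depends only on $L$. Since $\Lambda=(\delta k^{1+2\nu})^{2/(1+\nu)}$, the right side is at least $\delta$ for $h=\lceil C'\Lambda\rceil$ and a suitable $C'$. The assumption $k\le c\,\delta^{-2/(1+3\nu)}$, with $c$ small, ensures $h\le k$.
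\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Since $G+M\le34Lk\le d$, we may label distinct coordinates of $v\in\R^d$ as $u_j$ and $x_{j,t}$, for $j\in[G]$ and $t\in[h]$. Draw independently a uniform index $j^*\in[G]$, uniform signs $\sigma_{j,t}$, and exponential variables $c_{j,t}$ with mean $4M\rho$. Note that
\[
4\rho<b/2,\qquad bG\sqrt h=1/50,\qquad \pb\{c_{j,t}>b/2\}=1/(4L).
\]
Let $s$ have coordinates $u_{j^*}=1/2$ and $x_{j^*,t}=\sigma_{j^*,t}/(2\sqrt h)$, and all others zero. Then $\|s\|^2=1/2$. Let $\calS$ be the set of possible values of $s$. Define the \emph{pieces}
\begin{align*}
P_{j,t}(v)&=\frac{u_j}{\sqrt h}-\sigma_{j,t}x_{j,t}-c_{j,t}, &
Q_j(v)&=\frac{u_j}{\sqrt h}-b,\\
R(v)&=\max\Big\{\frac{1/4-\sum_ju_j}{\sqrt G},\ \|v\|-1\Big\}, &
Z(v)&=b-a\ip{s}{v-s}.
\end{align*}
They are convex and $\sqrt2$-Lipschitz. Let $\psi$ be the maximum of $R$, of all $P_{j,t}$, and of all $Q_j$ with $j\ne j^*$. Put
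\[
\varphi=\max\{\psi,Z\},\qquad \varphi_0=\max\{\psi,Q_{j^*}\},
\]
and let $\Phi,\Phi_0$ be their Moreau envelopes with parameter $\rho$. The reference function $\varphi_0$ does not depend on $j^*$.

The value and gradient of an envelope at $v$ depend only on the function on $B(v,\sqrt2\rho)$. They are therefore unaffected by any piece that is more than $4\rho$ below the maximum at $v$. We have $\psi(s)\le0$ and $Z(s)=b$, so $Z-\psi\ge b/2>4\rho$ on $B(s,b/4)$. There $\Phi$ equals the envelope of $Z$, which proves (1).

Call a piece of $\varphi_0$ \emph{visible} at $v$ if its value is at least $\varphi_0(v)-4\rho$.

\medskip
{\bf Step 1:} Reduction to the reference function. Suppose that $\psi(v)\le3b$. Then $\sum_ju_j\ge1/4-3b\sqrt G$, and $u_j\le4b\sqrt h$ for $j\ne j^*$. Hence $u_{j^*}\ge1/4-7/50=0.11$ and $Q_{j^*}(v)\ge5.5Gb-b>3b$. So $Q_{j^*}$ is visible at $v$.

Now suppose that $Q_{j^*}$ is not visible at $v$. Then $\psi(v)>3b$ by the above. We claim that also $Z(v)+4\rho<\psi(v)$. If $\|v\|\le2$, this follows from $Z(v)\le b+3a\le2b$. If $\|v\|>2$, then $Z(v)+4\rho\le3b(\|v\|-1)<R(v)$. So $\Phi$ and $\Phi_0$ have the same value and gradient at $v$. Moreover $\Phi(v)>3b-\rho>2b$, and $\|v-s\|>b/4$ because $\psi(s)\le 0$.

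Fix the algorithm's seed and run it on $\Phi_0$. Let $A$ be the set of $j$ such that $Q_j$ is visible at one of the $k+1$ points. If $j^*\notin A$, the run on $\Phi$ is identical and the conclusion of (2) holds. As $j^*$ is independent of $A$, it suffices to prove $\E|A|\le G/L$.

\medskip
{\bf Step 2:} Few of the pieces $P_i$, $i=(j,t)$, become visible. Let the \emph{transcript} of the run record which pieces are visible at each point, together with $(\sigma_i,c_i)$ for each visible $P_i$. It determines the answers of $\Phi_0$. Let $V$ be the set of $i$ such that $P_i$ is ever visible.

Condition on all the signs and on the transcript before a point $v$. The only constraints on a piece $P_i$ that has not been seen are $P_i(v')<\varphi_0(v')-4\rho$ at the earlier points $v'$, and the values $\varphi_0(v')$ are known from the transcript. So the unseen $c_i$ are independent, and each is an exponential variable conditioned to exceed a threshold. In particular, each has density at most $1/(4M\rho)$.

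At most one piece is strictly larger than all others at $v$. Any other visible piece $P_i$ satisfies $P_i(v)\in[m_i-4\rho,m_i]$, where $m_i$ is the maximum of the remaining pieces of $\varphi_0$ and does not depend on $c_i$. For an unseen piece this has probability at most $1/M$. Thus each point adds at most two elements to $V$ in expectation, and $\E|V|\le2(k+1)\le4k$.

\medskip
{\bf Step 3:} Making $Q_j$ visible requires the signs of group $j$. For $j\in A$, let $y_{j,t}$ be the sign of $x_{j,t}$ at the first point where $Q_j$ is visible. For $j\notin A$, let $y_{j,t}=0$. Where $Q_j$ is visible we have $P_{j,t}\le Q_j+4\rho$, that is, $\sigma_{j,t}x_{j,t}\ge b-4\rho-c_{j,t}$. This is positive if $c_{j,t}\le b/2$. Hence
\begin{equation}\label{eq:signs}
\sum_i\sigma_iy_i\ \ge\ h|A|-2\,\#\{i:c_i>b/2\}.
\end{equation}
Fix $i$, and let $y_i',V'$ refer to the run in which $\sigma_i$ is flipped and all other variables are kept. If $i\notin V\cup V'$, the two transcripts agree, by induction on the points, and so $y_i=y_i'$. Flipping $\sigma_i$ preserves the distribution. Therefore
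\[
\E[\sigma_iy_i]=\tfrac12\E[\sigma_i(y_i-y_i')]\le\pb\{i\in V\cup V'\}\le2\,\pb\{i\in V\}.
\]
Taking expectations in~\eqref{eq:signs} gives $h\,\E|A|\le8k+M/(2L)\le M/L$. So $\E|A|\le G/L$.
\end{proof}

\subsection{Proof of the Lower Bound for Lipschitz and Smooth Functions}

Fix $f\in\calF$ and a minimizer $X^*\in B$. For $\Delta>0$ put
\[
K_\Delta=\{x\in B:\err(x)\le\Delta\},\qquad D_\Delta=\max_{x\in K_\Delta}\|x-X^*\|.
\]
If $x\in B\setminus K_\Delta$, the segment from $X^*$ to $x$ contains a point where $\err=\Delta$. Convexity then gives
\begin{equation}\label{eq:growth}
\|x-X^*\|\le D_\Delta\,\err(x)/\Delta\qquad\text{for all }x\in B\setminus K_\Delta .
\end{equation}
We need two results, whose proofs are deferred to the end of this subsection.

\begin{lemma}\label{lem:local}
Run an $\epsilon$-accurate strategy on $f\in\calF$. In the Lipschitz and smooth cases assume $\Delta>20000\,\epsilon$. In the strongly convex case assume $D_\Delta>200\,\epsilon$. Then with probability one some query lies in $K_\Delta$.
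\end{lemma}

\begin{proposition}\label{prop:list}
Let $f\in\calF$ and $y_0\in B$, and let $S\subset B\cap B(y_0,r)$ be a set of at most $n$ points. Let $\theta>0$ satisfy $4\xi\le\theta\le r^{1+\nu}$. A deterministic algorithm with a $\xi$-inexact oracle can find $y\in B$ and $E\subset S$ such that
\begin{equation}\label{eq:list}
\err(y)\le28\max\{\theta,\err(s)\}\qquad\text{for all }s\in S\setminus E,
\end{equation}
using $O\big(((Ar)^{1+\nu}/\theta)^{1/(1+2\nu)}\big)$ queries in $B$, with either of the following guarantees:
\begin{enumerate}[(a)]
\item $E=\emptyset$ and $A=\sqrt{\log 2n}$;
\item $|E|\le\eta|S|$ and $A=1+\ln(1/\eta)$, for any given $\eta\in(0,1)$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:attack}]
Let $\theta=\max\{4\xi,\ C'(\log2n)^{(1+\nu)/2}k^{-1-2\nu}\}$. If $\theta>1$, output the origin, whose error is at most $1$. Otherwise apply Proposition~\ref{prop:list}(a) to the set of the learner's queries, with $y_0=0$ and $r=1$. For a large absolute constant $C'$ this takes at most $k$ queries. By Lemma~\ref{lem:local}, the set almost surely contains a point of error at most $20001\,\epsilon$. Now use~\eqref{eq:list}.
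\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Consider an $\epsilon$-accurate strategy with $n$ queries that is private in either formulation. The bound of Theorem~\ref{thm:attack}, with $\xi=0$, must exceed $\delta$. When $\delta/\epsilon$ is large enough, this gives $\log2n\ge c'\Lambda$ for an absolute constant $c'>0$.

Clearly $n\ge N_0(\epsilon)$. Also $N_0(\epsilon)>k$: otherwise the adversary could run an accurate strategy himself, and the private strategy constructed above could not exist. Thus $n\ge2$, and so $\log n\ge c'\Lambda/2$. The inequality $k<N_0(\epsilon)$ also shows that the logarithms of the two bounds in the theorem have the same order.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
We may assume that $\min f=0$ and $K_\Delta\ne B$. Write $D=D_\Delta$. Some point of $K_\Delta$ has value $\Delta$, so $\Delta\le D$ in the Lipschitz case and $2\Delta\le D^2$ in the other two cases. Put $\alpha=1/\kappa$ in the strongly convex case and $\alpha=0$ otherwise. We construct $f_0,f_1\in\calF^+$ that give the same answers as $f$ on $B\setminus K_\Delta$ and have no common accurate output.

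We first undo a part of the smoothness of $f$. In the smooth and strongly convex cases, let
\[
\varphi(p)=\sup_{v}\{f(p+v)-\|v\|^2\},\qquad p(x)=x-\nabla f(x)/2 .
\]
As a supremum of $\alpha$-strongly convex functions, $\varphi$ is $\alpha$-strongly convex. Smoothness gives $f\le\varphi\le f+\|\nabla f\|^2/2\le2f$. The expression under the supremum is concave in $v$, and for $p=p(x)$ it is stationary at $v=\nabla f(x)/2$. Hence
\begin{equation}\label{eq:phi}
\varphi(p(x))=f(x)-\|\nabla f(x)\|^2/4\ge f(x)/2 .
\end{equation}
It follows that $f(x)=\min_p\{\varphi(p)+\|x-p\|^2\}$, with the minimum attained at $p(x)$. In the Lipschitz case simply put $\varphi=f$ and $p(x)=x$.

Let $\omega=1/50$, and choose $y\in K_\Delta$ with $\|y-X^*\|=D$. Put $z_0=X^*$ and $z_1=X^*+\frac\omega2(y-X^*)$. Then $z_i\in B$, $f(z_i)\le\omega\Delta/2$ and $\varphi(z_i)\le\omega\Delta$. Define
\[
\ell_i(p)=\omega\Delta\Big(1+\frac{\|p-z_i\|}{D}\Big)+\frac\alpha3\|p-z_i\|^2 .
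\]
In the Lipschitz case let $f_i=\max\{\varphi,\ell_i\}$, which is $1$-Lipschitz. In the other cases let $f_i$ be the Moreau envelope of $\max\{\varphi,\ell_i\}$ with parameter $1/2$. It is $2$-smooth, and if $\alpha>0$ it is strongly convex with modulus $(\frac3{2\alpha}+\frac12)^{-1}\ge\alpha/2$. In all cases $f_i\in\calF^+$, its minimizer is $z_i$, and its minimum is $\omega\Delta$.

Every $x$ is at distance at least $\omega D/4=D/200$ from one of the $z_i$. For this $i$,
\[
f_i(x)-\min f_i\ \ge\ \frac{\omega\Delta}{D}\|x-z_i\|-\frac{\omega^2\Delta}{8}\ \ge\ \frac{\omega^2\Delta}8=\frac{\Delta}{20000}.
\]
Here the subtracted term bounds the loss $(\omega\Delta/D)^2/4$ from taking the envelope. So no output has error at most $\epsilon$ for both $f_0$ and $f_1$.

Now let $x\in B\setminus K_\Delta$ and $p=p(x)$. We have $\|p-x\|/D\le\frac12\sqrt{f(x)/\Delta}\le f(x)/(2\Delta)$. Together with~\eqref{eq:growth} and $\|z_i-X^*\|\le D/2$, this shows that the first term of $\ell_i(p)$ is at most $3\omega f(x)$. Since $\varphi\ge f\ge\frac\alpha2\|\cdot-X^*\|^2$, the second term is at most
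\[
\frac\alpha3\Big(\frac98\|p-X^*\|^2+9\|z_i-X^*\|^2\Big)\le\frac34\varphi(p)+6f(z_i)\le\frac34\varphi(p)+3\omega f(x).
\]
As $f(x)\le2\varphi(p)$ by~\eqref{eq:phi}, we get $\ell_i(p)\le(\frac34+12\omega)\varphi(p)<\varphi(p)$. By continuity, $\ell_i(p(x'))<\varphi(p(x'))$ for all $x'$ near $x$, and so $f_i(x')\le f(x')$. Also $f_i\ge f$ everywhere. Thus $f_i=f$ near $x$, and we may give $f_i$ the same subgradient at $x$.

For a seed on which the run on $f$ avoids $K_\Delta$, the runs on $f$, $f_0$ and $f_1$ coincide. The learner then fails on $f_0$ or on $f_1$. Such seeds have probability zero, or at most $2\beta$ in the setting of Remark~\ref{rem:oracle}.
\end{proof}

We turn to Proposition~\ref{prop:list}. Fix $\gamma>0$. A \emph{$\gamma$-cut of $S$ at $m$} replaces $S$ by a subset $S'$, possibly empty, with $\dist(m,\conv S')\ge\gamma$. We use two choices of the center $m$. The first is the mean of $S$. For the second, let $\sigma=\gamma/2$ and define, for a nonempty bounded set $S$,
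\[
\mu_S(x)=(2\pi\sigma^2)^{-d/2}\exp\Big(-\frac{\dist(x,\conv S)^2}{2\sigma^2}\Big),\qquad W(S)=\int_{\R^d}\mu_S(x)\,dx .
\]
The \emph{Wills center} of $S$ is the projection of the mean of the density $\mu_S/W(S)$ onto the closure of $\conv S$.

Let $w(S)=\E\sup_{s\in S}\ip{\zeta}{s}$, with $\zeta$ a standard Gaussian vector, be the Gaussian width of $S$. We use two published facts.
\begin{enumerate}[(i)]
\item For a nonempty compact convex set $K$, $\int e^{-\pi\dist(x,K)^2}dx\le e^{\sqrt{2\pi}\,w(K)}$. The integral is the Wills functional, the sum of the intrinsic volumes $V_j(K)$~\cite{Had}. This sum is at most $e^{V_1(K)}$ by~\cite{McM}, and $V_1=\sqrt{2\pi}\,w$. After rescaling, $W(S)\le e^{w(S)/\sigma}$.
\item Under a log-concave probability density, every half-space that contains the mean has probability at least $1/e$~\cite[Lemma 5.12]{LV}.
\end{enumerate}

\begin{lemma}\label{lem:cuts}
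Apply $T$ successive $\gamma$-cuts to a nonempty bounded set $S$, each at the center of the current set.
\begin{enumerate}[(a)]
\item With Wills centers, nothing remains if $T\gamma>6.4\,w(S)$.
\item With means, if $S$ is finite and lies in a ball of radius $r$, at most $e^{-T\gamma/(2r)}|S|$ points remain.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider one cut, from $S$ to a nonempty set $S'$.

(a) Let $\bar x$ be the mean of $\mu_S/W(S)$, and let $m$ be its projection. For $v\in\conv S$ we have $\|\bar x-v\|\ge\|m-v\|$, so $\dist(\bar x,\conv S')\ge\gamma$. Choose a unit vector $u$ with $\ip{u}{v-\bar x}\le-\gamma$ for all $v\in\conv S'$, and let $H=\{x:\ip{u}{x-\bar x}\ge0\}$. The function $\mu_S$ is log-concave and $\mu_{S'}\le\mu_S$. By (ii),
\[
\int_{H^c}\mu_{S'}\le(1-e^{-1})W(S).
\]
For $x\in H$ and $v\in\conv S'$ we have $\ip{u}{x-\gamma u-v}\ge0$, and hence $\|x-v\|^2\ge\|x-\gamma u-v\|^2+\gamma^2$. So $\mu_{S'}(x)\le e^{-2}\mu_{S'}(x-\gamma u)$ on $H$, and
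\[
\int_H\mu_{S'}\le e^{-2}W(S').
\]
Adding the two bounds gives $W(S')\le W(S)/(1+e^{-1})$. Every nonempty set has $W\ge1$. If a point survives $T$ cuts, then (i) gives $T\ln(1+e^{-1})\le2w(S)/\gamma$. Finally, $2/\ln(1+e^{-1})<6.4$.

(b) Choose a unit vector $u$ with $\ip{u}{s-m}\le-\gamma$ on $S'$. Then $\ip{u}{s-m}\le2r-\gamma$ on $S$. This function has average zero over $S$, so the cut removes at least a fraction $\gamma/(2r)$ of the points.
\end{proof}

The attack runs in phases, each given by Algorithm~\ref{alg:phase}.

\begin{algorithm}[H]
\caption{One Phase of the Attack}
\label{alg:phase}
\begin{algorithmic}[1]
\STATE Input: $y\in B$, a list $S\subset B$, numbers $\theta,\gamma>0$, and an integer $T\ge2$. Put $\tau=1/T$.
\WHILE{$S\ne\emptyset$, and fewer than $T$ cuts and fewer than $14T$ descent steps have been made}
\STATE Let $m$ be the center of $S$. Query $x=(1-\tau)y+\tau m$ and receive $g$.
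\STATE Let $z$ minimize $\ip{g}{\cdot}$ over $B\cap B(m,\gamma)$. Put $y'=(1-\tau)y+\tau z$ and $a=\ip{g}{y-z}$.
\IF{$a>2\theta$}
\STATE (Descent step) Set $y\leftarrow y'$.
\ELSE
\STATE (Cut) Set $S\leftarrow\{s\in S:\ip{g}{s}<\ip{g}{z}\}$. If $a\ge-4\theta$, also set $y\leftarrow y'$.
\ENDIF
\ENDWHILE
\STATE Return $y$ and $E$, where $E=S$ if $T$ cuts were made and $E=\emptyset$ otherwise.
\end{algorithmic}
\end{algorithm}

A phase makes at most $15T$ queries, all in $B$. Each of its cuts is a $\gamma$-cut at $m$. Indeed, a convex combination $v$ of surviving points lies in $B$ and has $\ip gv<\ip gz$, so it is outside $B(m,\gamma)$.

\begin{lemma}\label{lem:phase}
Suppose that $4\tau^\nu\gamma^{1+\nu}\le\theta$ and $4\xi\le\theta$. Then a phase increases $\err(y)$ by at most $5\theta$. If it starts with $\err(y)\le18\theta$, and some point $s\notin E$ of the input list has $\err(s)\le\theta$, then it ends with $\err(y)\le9\theta$.
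\end{lemma}

\begin{proof}
In each round $\|y'-x\|\le\tau\gamma$. Apply~\eqref{eq:descent} and convexity to a true subgradient at $x$ within distance $\xi$ of $g$. For every $v$ this gives
\begin{equation}\label{eq:key}
f(y')\le f(v)+\ip{g}{y'-v}+\xi\|y'-v\|+\tau\theta/2 .
\end{equation}
Take $v=y$. Since $\|y'-y\|\le2\tau$, we get $f(y')\le f(y)-\tau a+\tau\theta$. So a descent step lowers $f(y)$ by at least $\tau\theta$, and a cut raises it by at most $5\tau\theta$. There are at most $T$ cuts, which proves the first claim.

If $14T$ descent steps are made, the final error is at most $18\theta+5\theta-14\theta=9\theta$. Otherwise $s$ is removed in some round, in which $\ip gs\ge\ip gz$ and $a\le2\theta$. In that round $\ip{g}{y'-s}\le(1-\tau)a$, and~\eqref{eq:key} with $v=s$ gives
\[
0\le\err(y')\le2\theta+(1-\tau)a\le4\theta .
\]
Since $\tau\le1/2$, this forces $a\ge-4\theta$. The algorithm therefore moves to $y'$, and the later rounds add at most $5\theta$ to the error.
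\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:list}]
Let $\theta_j=2^j\theta$, and let $J\ge0$ be the least index with $\theta_J\ge r^{1+\nu}$. Starting from $y_0$, run phases $j=J,J-1,\dots,0$. Each phase receives the full list $S$ and the point returned by the previous phase. For (a), use Wills centers and put $A_j=8\sqrt{\log2n}$. For (b), use means and put $A_j=2(j+1+\ln(1/\eta))$. Phase $j$ has parameters $\theta_j$, $T_j$ and $\gamma_j$, where
\[
t_j=\Big(\frac{4(A_jr)^{1+\nu}}{\theta_j}\Big)^{1/(1+2\nu)},\qquad T_j=\lceil t_j\rceil,\qquad\gamma_j=\frac{A_jr}{T_j}.
\]
These satisfy the hypotheses of Lemma~\ref{lem:phase}. Since $\theta_j<2r^{1+\nu}$, we have $t_j>1$ and $2\le T_j\le2t_j$. Since $A_j\le(j+1)A_0$, we have $\sum_jt_j=O(t_0)$. This gives the query count.

Let $E$ be the union of the sets returned by the phases. In case (a), $w(S)\le r\sqrt{2\ln n}\le1.18\,r\sqrt{\log n}$, so $E=\emptyset$ by Lemma~\ref{lem:cuts}(a). In case (b), Lemma~\ref{lem:cuts}(b) gives $|E|\le\sum_j\eta e^{-j-1}|S|\le\eta|S|$.

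Fix $s\in S\setminus E$. By~\eqref{eq:near}, $\err(y_0)\le2\err(s)+\theta_J$. If $\err(s)>\theta_J$, all phases together add at most $10\theta_J$, so the final error is at most $13\err(s)$. Otherwise let $j$ be the least index with $\theta_j\ge\err(s)$. Since $9\theta_{i+1}=18\theta_i$, Lemma~\ref{lem:phase} shows by induction that each phase $i\ge j$ ends with error at most $9\theta_i$. The phases after phase $j$ add at most $5\theta_j$. The final error is thus at most $14\theta_j\le28\max\{\theta,\err(s)\}$.
\end{proof}

\subsection{Proof for Strongly Convex Functions}

\begin{proof}[Proof of Theorem~\ref{thm:sc}(b)]
We modify the function of Lemma~\ref{lem:hard} so that it is quadratic both far away and near its minimizer. It can then be nested inside itself.

\medskip
{\bf One level:} Apply Lemma~\ref{lem:hard} with $L=2$, $h=1$, $a=b/3$, and with $k_0=\lfloor c\kappa^{1/3}\rfloor$ in place of $k$. Then $a$ and $b$ are constant multiples of $1/k_0$, and $\rho$ is a constant multiple of $1/k_0^2$. Choose the absolute constant $c$ so small that $a\rho/4\ge1/\kappa$ and $68k_0\le\kappa^{1/3}$. Then $|\calS|=64k_0\le\kappa$, and $k_0\ge1$ for large $\kappa$.

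Let $\chi:\R^d\to[0,1]$ be a radial $C^\infty$ function with a fixed profile, equal to $1$ on $B$ and to $0$ outside $B(0,2)$. Put $\Psi(v)=\chi(v/r)\Phi(v)$, where $r=C_1/a\ge2$. On $B(0,2r)$ we have $|\Phi|\le5r$ and $\|\nabla\Phi\|\le\sqrt2$. So $\Psi$ has a Lipschitz gradient, and almost everywhere its Hessian differs from $\chi(v/r)\nabla^2\Phi(v)$ by $O(1/r)$ in operator norm. For a large absolute constant $C_1$ this difference is at most $a/2$. Hence the Hessian of
\[
\Theta(v)=\frac a2\|v\|^2+\Psi(v)
\]
lies between $\frac a2I$ and $\frac2\rho I$ almost everywhere. By Lemma~\ref{lem:hard}(1), $\Theta(v)$ equals $\frac a2\|v-s\|^2$ plus a constant on $B(s,b/4)$.

\medskip
{\bf Nesting:} Take independent copies $(\Phi_i,\Psi_i,\Theta_i,s_i)$ for $i\in[J]$. Put $\lambda=b/(16r)$, $z_0=0$, $U_0=\R^d$, $F_0(x)=\frac a2\|x\|^2$, and
\[
z_i=z_{i-1}+\lambda^is_i,\qquad U_i=B(z_i,\lambda^ib/4),\qquad
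F_i(x)=F_{i-1}(x)+\lambda^{2i}\Psi_i\Big(\frac{x-z_{i-1}}{\lambda^i}\Big).
\]
The term added at level $i$ is supported in $B(z_{i-1},2r\lambda^i)$. This ball contains $U_i$ and lies in the interior of $U_{i-1}$. Suppose that $F_{i-1}$ equals $\frac a2\|x-z_{i-1}\|^2$ plus a constant on $U_{i-1}$. Then $F_i$ equals $\lambda^{2i}\Theta_i((x-z_{i-1})/\lambda^i)$ plus a constant on $U_{i-1}$, and so it equals $\frac a2\|x-z_i\|^2$ plus a constant on $U_i$. By induction, $F_J$ satisfies the same Hessian bounds as $\Theta$, and it is minimized at $z_J\in B$. Thus $f=\rho F_J/2$ belongs to $\calF$.

There are at most $\kappa^J$ possible values of $z_J$. The learner guesses all of them, as in the proof of Theorem~\ref{thm:main}. This strategy is $\epsilon$-accurate, uses at most $N_0(\epsilon)+\kappa^J$ queries, and has a constant query sequence under the law of $f$.

\medskip
{\bf Proof of privacy:} For large $C$ we have $J\ge4k/k_0$ and $J\ge8\ln L>2$. The numbers $\lambda$ and $b$ are at least constant multiples of $\kappa^{-2/3}$ and $\kappa^{-1/3}$. So $\delta\le\kappa^{-J}\le\lambda^Jb/4$ for large $\kappa$, and a successful output lies in $U_J$.

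Fix the adversary's seed, and count his output as point number $k+1$. Let $t_i$ be the index of his first point in $U_i$, or $\infty$ if there is none; thus $t_0=1$. Call level $i$ \emph{slow} if $t_i=\infty$ or $t_i>t_{i-1}+k_0$. Outside $U_i$ the functions $F_J$ and $F_i$ agree, so $t_i$ can be computed from a run on $\rho F_i/2$. It depends only on the first $i$ copies.

Condition on the first $i-1$ copies. If $t_{i-1}=\infty$, level $i$ is slow. Otherwise the run is determined up to the choice of point number $t_{i-1}$. From then on, each answer in the run on $\rho F_i/2$ can be computed from one query to $\Phi_i$. By Lemma~\ref{lem:hard}(2), level $i$ is slow with conditional probability at least $1/2$. If the adversary succeeds, then $t_J\le k+1$, so at most $k/k_0\le J/4$ levels are slow. By the Azuma--Hoeffding inequality this has probability at most $e^{-J/8}\le1/L$.
\end{proof}

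\begin{proof}[Proof of Theorem~\ref{thm:sc}(a)]
The adversary keeps a list $S$, initially the set of the learner's queries, and \emph{records} some points of $B$. He discards $s$ from the list only when a recorded point $y$ satisfies $\err(y)\le28\err(s)$. We describe a stage that discards at least a quarter of any list with two or more points.

\medskip
{\bf Step 1:} Choose a scale. Let $r>0$ be the least radius such that some ball $B(y_0,r)$ with $y_0\in S$ contains more than half of $S$. Record $y_0$ and query $g=\nabla f(y_0)$.

If $\|g\|\ge2r$, then $\err(y_0)\ge2r^2$. By~\eqref{eq:near}, $\err(y_0)\le4\err(s)$ for every $s\in B(y_0,r)$. Discard these points and end the stage.

If $\|g\|<2r$, put $r_0=4\kappa r$. By strong convexity, $f(s)\ge f(y_0)$ for every $s\notin B(y_0,r_0)$. Discard these points, put $S_0=S\cap B(y_0,r_0)$, and go to Step 2.

\medskip
{\bf Step 2:} Shrink the radius. Let $I=\lceil\log(16\kappa)\rceil$ and $r_i=2^{-i}r_0$. For $i=1,\dots,I$, apply Proposition~\ref{prop:list}(b) to $S_{i-1}\subset B(y_{i-1},r_{i-1})$, with $\nu=1$, $\xi=0$, $\theta=r_i^2/(116\kappa)$ and $\eta=1/(4I)$. It returns $y_i$ and $E_i$. Record $y_i$, put $S_i=(S_{i-1}\setminus E_i)\cap B(y_i,r_i)$, and discard the other points of $S_{i-1}\setminus E_i$.

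These discards are valid. If $\|s-y_i\|>r_i$, strong convexity gives
\[
\err(s)+\err(y_i)\ge\frac{\|s-X^*\|^2+\|y_i-X^*\|^2}{2\kappa}>\frac{r_i^2}{4\kappa}=29\,\theta .
\]
By~\eqref{eq:list} this is impossible when $\err(s)\le\theta$. So $\err(s)>\theta$ and $\err(y_i)\le28\err(s)$.

The remaining list is $S_I\cup E_1\cup\dots\cup E_I$. The set $S_I$ has diameter at most $2r_I<r$, so $|S_I|\le|S|/2$ by the choice of $r$. The sets $E_i$ contain at most $|S|/4$ points in total. The stage records at most $I+1$ points and uses $O(I\kappa^{1/3}(\log I)^{2/3})$ queries. After $O(\log2n)$ stages at most one point is left, and we record it too.

\medskip
{\bf Step 3:} Merge the recorded points. Given distinct $y,y'\in B$, we find a point of the segment $[y,y']$ that is at least as good as both, using $O(\log\kappa)$ gradients. Parametrize $f$ on the segment by arc length, and query the derivative at both ends. If the signs show that an endpoint is the minimizer on the segment, return it. Otherwise let $\beta>0$ be the smaller of the two absolute derivatives. By smoothness, both endpoint values exceed the minimum on the segment by at least $\beta^2/2$. By strong convexity, the minimizer is within $\kappa\beta$ of the endpoint with absolute derivative $\beta$. So $\lceil\log\kappa\rceil$ bisection steps give a point within $\beta$ of the minimizer, and its value exceeds the minimum by at most $\beta^2/2$.

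Merging the recorded points one at a time gives $\widetilde X\in B$ with
\[
\err(\widetilde X)\le28\min_{i\le n}\err(q_i).
\]
The total number of queries is $O(\kappa^{1/3}(\log\kappa)^2\log2n)$.

\medskip
{\bf Step 4:} Pass from values to distances. We may assume that $B\not\subset B(X^*,201\epsilon)$. By~\eqref{eq:growth}, $D_\Delta\le D_{\Delta'}\le(\Delta'/\Delta)D_\Delta$ for $\Delta\le\Delta'$, so $D_\Delta$ is continuous in $\Delta$. By strong convexity it tends to zero with $\Delta$. Choose $\Delta$ with $D_\Delta=201\epsilon$. By Lemma~\ref{lem:local}, almost surely $\err(\widetilde X)\le28\Delta$. Then~\eqref{eq:growth} gives $\|\widetilde X-X^*\|\le28\cdot201\,\epsilon$.
\end{proof}

\section{Extension to Other Geometries}

With means as centers, the Lipschitz attack does not use the Euclidean structure.

\begin{corollary}\label{cor:norm}
Let $B$ and the Lipschitz class be defined by an arbitrary norm on $\R^d$. There is an adversary with $k$ queries who attains $\err(\widetilde X)=O(\epsilon+(\log2n)/k)$ with probability one, against every $\epsilon$-accurate strategy with $n$ queries and on every $f\in\calF$. The implied constant is absolute.
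\end{corollary}

\begin{proof}
For $\nu=0$, the proofs of Lemmas~\ref{lem:local}, \ref{lem:cuts}(b) and~\ref{lem:phase} hold in any norm, with subgradients and the separating vector $u$ measured in the dual norm. Repeat the proof of Theorem~\ref{thm:attack} using Proposition~\ref{prop:list}(b) with $\eta=1/(2n)$, which forces $E=\emptyset$.
\end{proof}

On the cube with the $\ell_\infty$ norm, reaching a small constant error from scratch takes $\Omega(d)$ queries~\cite{NY}. After watching a sufficiently accurate learner who submits polynomially many queries in $d$, it takes $O(\log d)$.

Wills centers also give a result on ordinary convex optimization. It shows that the logarithm of the horizon, which appears in the Steiner point bounds of~\cite{MG,LGD}, is not needed in the oracle complexity.

\begin{corollary}\label{cor:width}
Let $K\subset\R^d$ be nonempty, compact and convex. Let $f:\R^d\to\R$ be convex, and $1$-Lipschitz ($\nu=0$) or $1$-smooth ($\nu=1$). With $k\ge1$ subgradient queries in $K$, a deterministic algorithm finds $y\in K$ such that
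\[
f(y)-\min_Kf\ \le\ C\,w(K)^{1+\nu}/k^{1+2\nu},
\]
where $C$ is an absolute constant.
\end{corollary}

\begin{proof}
Put $\err=f-\min_Kf$, and let $r$ be the diameter of $K$. We may assume $r>0$. Comparison with a segment gives $r\le\sqrt{2\pi}\,w(K)$. Query any point of $K$, and let $y_0$ minimize the resulting linearization over $K$. By~\eqref{eq:descent}, $\err(y_0)\le2r^{1+\nu}$.

Let $\theta=C'w(K)^{1+\nu}/k^{1+2\nu}$. If $\theta>r^{1+\nu}$, output $y_0$. Otherwise run the phases in the proof of Proposition~\ref{prop:list}(a), with $B$ and $S$ both replaced by $K$ and with $A_jr$ replaced by $7w(K)$. When $\xi=0$, Lemma~\ref{lem:phase} uses only~\eqref{eq:descent}, the convexity of $f$ and of the domain, and $\err\ge0$ on the domain. Lemma~\ref{lem:cuts}(a) gives $E=\emptyset$. Taking $s$ to be a minimizer over $K$, we obtain error at most $9\theta$. For large $C'$ this uses at most $k$ queries.
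\end{proof}

\end{document}
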